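# The limits of robustness in cluster-randomized mediation analysis with multiple mediators: minimax rates under copula marginal regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of exit, interaction, and spillover mediation effects in cluster-randomized trials rely on three working models: an outcome regression, marginal regressions for the mediators, and a copula. We determine how much error in these models any estimator can tolerate. We consider $I$ clusters of fixed size at least three, bounded outcomes, densities bounded above and below, a Lipschitz working copula density, and worst-case fits with $L^2$ errors $\varepsilon_\eta,\varepsilon_F,\varepsilon_c$. Suppose that the true copula is free of covariates. With binary mediators, the minimax risk is of order $I^{-1/2}+\varepsilon_F(\varepsilon_\eta+\varepsilon_F)$, so correct marginal regressions alone give $\sqrt I$-consistency. With continuous mediators, it increases by $\varepsilon_c\varepsilon_\eta+\varepsilon_c^2\varepsilon_F^\beta$, where $\beta\in[0,2]$ is the smoothness of the fitted outcome regression on the rank scale. Mixed types are settled for $\beta\ge1$. The one-step estimator of Tong, Cheng, and Li (2026) is rate-optimal when the copula may vary with covariates, but not when it is covariate-free.

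*Keywords:* Copula misspecification, minimax lower bound, multiple robustness, spillover mediation effects, structure-agnostic estimation

## 1 Introduction

In a cluster-randomized trial (CRT), treatment can reach an individual's outcome through that individual's mediators or through those of other cluster members (VanderWeele et al., 2013). Separating these pathways requires the joint distribution of all mediators in a cluster. Building on Xia and Chan (2022) and Cheng and Li (2024), Tong, Cheng, and Li (2026), henceforth TCL, identified interaction effects and their spillover and individual components for any number of mediators. They also constructed multiply robust one-step estimators in the tradition of Tchetgen Tchetgen and Shpitser (2012). Ham et al. (2026) have since obtained related guarantees under post-treatment confounding.

TCL assemble the joint mediator density from one-dimensional marginal regressions and an elliptical copula that does not depend on covariates. Each of their robustness guarantees for the interaction effects needs some multivariate mediator density to be correct. Yet in their simulations, a wrong copula generator or wrong marginal means did little harm to the one-step estimators. This raises two questions. Against which of the three working models can an estimator be protected? Does the answer differ between binary and continuous mediators, both of which occur in their application?

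We study these questions in the structure-agnostic framework of Balakrishnan et al. (2023), in which the analyst knows only how accurate the fitted nuisance functions are. In that framework, first-order debiasing is optimal for a broad class of linear functionals (Jin and Syrgkanis, 2025). Faster rates are available under added smoothness assumptions (Bonvini et al., 2024). For partially linear models, finer rates separate a learner's approximation and stochastic errors (Gu et al., 2026; Hu and Simchi-Levi, 2026). These results do not cover a density with unrestricted marginal regressions and a shared copula.

Our contribution has three parts, all under the fixed cluster size and regularity conditions of Section 2. First, we prove lower bounds for every interaction, spillover, and individual effect of TCL. Uniform robustness to wrong marginal regressions is impossible. With a continuous mediator, so is robustness to a wrong copula together with a wrong outcome regression. A further term, $\varepsilon_c^2\varepsilon_F^\beta$, arises because a small error in the marginals can make a fixed copula behave like one that varies with covariates. Second, we construct estimators that match these bounds, without logarithmic factors, in all cases except certain mixed-type estimands with $\beta<1$. For binary mediators with a covariate-free copula, our estimator needs no copula model and can dispense with the outcome model. Third, we show that these gains disappear once the copula may vary with covariates.

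Several tools are borrowed. The random-sign priors descend from Robins and Ritov (1997), and the second-order corrections from Robins et al. (2008). Pooling fitted ranks under a covariate-free copula follows Gijbels et al. (2015). Bounded mixed variation is known to give nearly dimension-free regression rates (Fang et al., 2021) and $\sqrt I$-consistent weighting (Ertefaie et al., 2023). Here the needed regularity follows from the copula structure, through a dyadic factorization of the kind used in discrepancy theory (Matoušek et al., 2020).

Section 2 sets up the problem, Section 3 states the minimax rates, and Section 4 constructs the estimators. Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Notation, estimands, and working models

We observe $I\ge2$ independent clusters $(C,A,M,Y)$ with a common law, each with $N\ge3$ individuals and $K\ge2$ mediators. The covariates $C$ have an unrestricted distribution. Treatment $A$ is independent of $C$, with known $\pi_a=\Pr(A=a)\in(0,1)$, and $Y\in[-1,1]^N$.

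The coordinates of $M$ are indexed by $\mathcal T=[K]\times[N]$, and $d=NK$. Each mediator is either binary or continuous on $[0,1]$. Densities are taken with respect to the uniform probability measure $\mu$ on the mediator space. Let $f^a$ be the density of $M$ given $(A=a,C)$, let $f^a_U$ be its margin on $U\subseteq\mathcal T$, and let $\eta_j(m,C)=E(Y_j\mid A=1,M=m,C)$.

A *cut* $U\subseteq\mathcal T$ lists the coordinates set to their control values. Its mediation functional is
$$\theta_j(U)=E\int\eta_j\,q_U\,d\mu,\qquad q_U=f^0_U\,f^1_{U^c}.$$
Fix $k\in\mathcal J\subseteq[K]$. Put $U(S)=S\times[N]$ and, for $k\notin S$, $U_j(S)=U(S)\cup(\{k\}\times([N]\setminus\{j\}))$. TCL identify the spillover and individual interaction mediation effects as
$$\mathrm{SIME}_{\mathcal J}(k)=\frac1N\sum_{j}\sum_{S\subseteq\mathcal J\setminus\{k\}}(-1)^{|S|}\{\theta_j(U(S))-\theta_j(U_j(S))\},$$
$$\mathrm{IIME}_{\mathcal J}(k)=\frac1N\sum_{j}\sum_{S\subseteq\mathcal J\setminus\{k\}}(-1)^{|S|}\{\theta_j(U_j(S))-\theta_j(U(S\cup\{k\}))\}.$$
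Their sum is the interaction effect $\mathrm{INT}_{\mathcal J}$, and $\mathcal J=\{k\}$ gives the exit effects. Let $\psi$ be any one of these three estimands, and write
$$\psi=N^{-1}\sum_j\sum_Uw_j(U)\theta_j(U),\qquad w_j(U)\in\{0,\pm1\}.$$

In a copula marginal regression, $M_t=(F^a_t)^{-1}(Z_t\mid C)$ in arm $a$. Here $F_t^a$ has density $f_t^a$, and $Z$ has copula density $c^a(\cdot\mid C)$. For a binary coordinate, this reads $M_t=1\{Z_t>p_t^a(C)\}$. The copula is then not unique, and our conditions need only hold for one copula that represents the law.

The analyst has fits $\hat\eta_j,\hat f_t^a,\hat c^a$, for example from an independent sample, which we treat as fixed. They determine $\hat F^a_t$, $\hat p^a_t$, $\hat f^a$, and $\hat q_U$. The norm $\|\cdot\|_2$ integrates over $C$ and over $\mu$, or over Lebesgue measure for copulas.

**Assumption 1** (*Boundedness*). For a constant $L\ge2$, the densities $f_t^a,\hat f_t^a,c^a,\hat c^a$ take values in $[1/L,L]$, and $|\hat\eta_j|\le1$. Each $\hat c^a$ is $L$-Lipschitz and free of $C$.

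**Assumption 2** (*Smoothness of the fit*). For a cut $U$, substitute $m_t=(\hat F_t^{a})^{-1}(u_t\mid C)$ into $\hat\eta_j$ for each continuous $t$, with $a=0$ on $U$ and $a=1$ off $U$. For every $j$ and $U$, the result lies in the Hölder ball of order $\beta\in[0,2]$ and radius $L$ as a function of $u$.

**Assumption 3** (*Accuracy*). For all $j,t,a$, with radii in $[0,1]$,
$$\|\eta_j-\hat\eta_j\|_2\le\varepsilon_\eta,\qquad\|f_t^a-\hat f_t^a\|_2\le\varepsilon_F,\qquad\|c^a-\hat c^a\|_2\le\varepsilon_c.$$

**Assumption 4** (*Covariate-free copula*). Neither $c^0$ nor $c^1$ depends on $C$.

Assumption 1 plays the role of the boundedness conditions in Theorem 4 of TCL. Assumption 2 concerns only the fit. It is vacuous for $\beta=0$, requires a Lipschitz function for $\beta=1$, and requires a Lipschitz gradient for $\beta=2$. Assumption 4 retains the structural restriction of TCL, without requiring the copula to be elliptical or equal across arms.

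The minimax risk is
$$\mathcal R=\sup_{\text{fits}}\ \inf_{\hat\psi}\ \sup_P\ E_P|\hat\psi-\psi(P)|,$$
where the fits and the law $P$ satisfy Assumptions 1–4, and $\hat\psi$ may use the fits and the radii. Define $\mathcal R^{\rm dep}$ in the same way without Assumption 4. Constants in $\lesssim$ and $\asymp$ depend only on $N,K,L,\beta,\pi_1$, unless stated otherwise.

For comparison, TCL's one-step estimator of $\theta_j(U)$ is an average of bounded independent terms. Taking its expectation gives the bias
$$E\int(\eta_j-\hat\eta_j)\Big(\hat q_U\frac{f^1}{\hat f^1}-q_U\Big)d\mu-E\int\hat\eta_j\,(\hat f^0_U-f^0_U)(\hat f^1_{U^c}-f^1_{U^c})\,d\mu.\tag{1}$$

## 3 Minimax rates and the limits of multiple robustness

Call a cut $U$ *two-sided* if each of $U$ and $U^c$ has at least two coordinates, at least one of them continuous. Call $\psi$ two-sided if some two-sided cut has $w_j(U)\ne0$. Write
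$$\rho=I^{-1/2}+\varepsilon_F(\varepsilon_\eta+\varepsilon_F),$$
and read $\varepsilon_F^\beta$ as $0$ when $\varepsilon_F=0$.

**Theorem 1.** *Under Assumptions 1–4, uniformly in $I$ and the three radii:*

*(i) If all mediators are binary, then $\mathcal R\asymp\rho$.*

*(ii) If $\psi$ is two-sided, then $\mathcal R\asymp\rho+\varepsilon_c\varepsilon_\eta+\varepsilon_c^2\varepsilon_F^\beta$.*

*(iii) If some mediator is continuous, $\psi$ is not two-sided, and $\beta\ge1$, then $\mathcal R\asymp\rho+\varepsilon_c\varepsilon_\eta$.*

*The lower bounds hold even if individuals are exchangeable and $c^0=c^1$.*

When all mediators are continuous, every estimand falls under (ii), because $U(\{k\})$ and $U_j(\emptyset)$ are two-sided. When $k$ is the only continuous mediator and $\beta\ge1$, its exit effect falls under (iii), while the spillover and individual components fall under (ii). The components can thus be harder to estimate than their sum.

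To interpret the last term in (ii), suppose that the outcome fit is exact and the copula is wrong, so that $\varepsilon_c\asymp1$. For $\beta>0$, the rate $I^{-1/2}$ is attainable exactly when $\varepsilon_F\lesssim I^{-1/(2\beta)}$. The familiar requirement $I^{-1/4}$ therefore suffices only at $\beta=2$. At $\beta=0$, the risk is of order $I^{-1/2}$ when $\varepsilon_F=0$, and of order one for every $\varepsilon_F>0$.

The next result is the benchmark without a shared copula.

**Theorem 2.** *Under Assumptions 1–3, for any mediator types,*
$$\mathcal R^{\rm dep}\asymp\rho+\varepsilon_c\varepsilon_\eta+\varepsilon_c^2,$$
*and the one-step estimator of TCL attains this rate.*

Call a working model *correct* if its radius is $O(I^{-1/2})$, and *misspecified* if its radius is a positive constant. Substituting into Theorems 1 and 2 gives a complete classification.

**Corollary 1.** *Let Assumptions 1–3 hold with $\beta\ge1$. The minimax risk has the following order, where $1$ means that no estimator is uniformly consistent.*

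| Misspecified models | Covariate-free copula, all mediators binary | Covariate-free copula, some mediator continuous | Covariate-dependent copula |
|---|---|---|---|
| None, or outcome only | $I^{-1/2}$ | $I^{-1/2}$ | $I^{-1/2}$ |
| Copula only | $I^{-1/2}$ | $I^{-1/2}$ | $1$ |
| Outcome and copula | $I^{-1/2}$ | $1$ | $1$ |
| Marginals, with or without others | $1$ | $1$ | $1$ |

**Remark 1.** The one-step estimator does not attain the rates of Theorem 1. For every $\psi$, its bias can be of order $\varepsilon_c^2$ under Assumption 4 with $\varepsilon_\eta=\varepsilon_F=0$ (Section S2.5).

A wrong elliptical generator alone can cause such a bias. Take two binary mediators with success probability $b\ne1/2$ in both arms. Let the true copula be a $t$ copula with identity correlation matrix, and let the working copula be Gaussian with the same matrix. The shared random scale gives any two coordinates a covariance $v>0$. Let $\eta_j=\hat\eta_j$ be the product over $l=1,2$ of the average of $(m_{l,i}-b)(m_{l,i'}-b)$ over $i\neq i'$. By (1), the one-step estimator of $\mathrm{INT}_{\{1\}}$ has bias $v^2$ at every sample size. The estimator in Proposition 1 below is $\sqrt I$-consistent in this example.

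## 4 Estimators that attain the bounds

It suffices to estimate one $\theta=\theta_j(U)$, so we drop $j$ and $U$ from $\eta$, $Y$, and $q$. Neither estimator below uses the radii or $\beta$.

### 4.1 The regularity supplied by a copula

Write a mediator value as $(u,b)$, with continuous part $u$ and binary part $b\in\{0,1\}^{d_b}$. For a function $c$ on $[0,1]^d$, define
$$c[p](u,b)=2^{d_b}\int_{B(b,p)}c(u,z)\,dz,$$
where the box $B(b,p)$ has side $[0,p_t]$ if $b_t=0$ and $(p_t,1]$ otherwise. If all mediators are binary, then $f^a=c^a[p^a(C)]$.

Call a smooth function $g$ on $[0,1]^D$ *$\Lambda$-dominated* if $|g|\le\Lambda$ and, for each nonempty $V\subseteq[D]$, some copula density $\omega_V$ on $[0,1]^V$ satisfies
$$|\partial_Vg(x)|\le\Lambda\,\omega_V(x_V)\quad\text{for all }x.$$
Here $\partial_V$ differentiates once in each coordinate of $V$.

**Lemma 1.** *(a) If all mediators are binary and $c$ is a smooth copula density, then each $p\mapsto c[p](b)$ is $2^d$-dominated.*

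*(b) If $g_1,\dots,g_r$ are $\Lambda$-dominated and $\Psi$ is smooth on $\mathbb R^r$, then $\Psi(g_1,\dots,g_r)$ is $\Lambda'$-dominated, where $\Lambda'$ depends only on $\Lambda,D,\Psi$.*

*(c) There are a constant $\kappa=\kappa_D$ and an explicit map $\Phi:[0,1]^D\to\ell^2$ with $\|\Phi\|^2\le\kappa$, such that every $\Lambda$-dominated $g$ equals $\langle\Phi(\cdot),v\rangle$ for some $v$ with $\|v\|^2\le\kappa\Lambda^2$.*

No derivative bound on $c$ enters these constants. Given points $x_1,\dots,x_n$, let $G$ be the Gram matrix of the $\Phi(x_i)$, and set
$$H=G(G+\sqrt n\,\mathrm{Id})^{-1},\qquad\Omega=(G+\kappa\,\mathrm{Id})^{-1},\qquad\Gamma=\mathrm{Id}-\mathrm{diag}(\Omega)^{-1}\Omega.$$
Thus $H$ is a ridge smoother and $\Gamma$ is a leave-one-out ridge smoother.

**Lemma 2.** *Let $g$ be a pointwise limit of $\Lambda$-dominated functions, and put $\mathbf g=(g(x_i))_{i\le n}$. For arbitrary points $x_i$:*

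*(a) $0\preceq H\preceq\mathrm{Id}$, $\ \|H\|_F^2\le\operatorname{tr}H\le\kappa\sqrt n$, and $\|\mathbf g-H\mathbf g\|^2\le\kappa\Lambda^2\sqrt n$.*

*(b) $\Gamma$ has zero diagonal, $\ \|\Gamma\|_{\rm op}\le3$, and $\|\mathbf g-\Gamma\mathbf g\|\le\kappa\Lambda$.*

We always take $x_i=(\hat p^0(C_i),\hat p^1(C_i))$. If no mediator is binary, then $D=0$ and $\Phi=\kappa=1$.

### 4.2 Binary mediators

Split the clusters into two groups of size $n=\lfloor I/2\rfloor$. Let $X_i^a(m)=2^d1\{A_i=a,M_i=m\}/\pi_a$, whose conditional mean is $f^a(m\mid C_i)$. On the first group, minimize
$$\sum_i\int\{c[\hat p^a(C_i)]-X_i^a\}^2\,d\mu$$
over the densities $c$ of Bernstein copulas of order $n$ (Sancetta and Satchell, 2004). Call the resulting function of $C$ $\hat g^a$. For clusters in the second group, write $\hat g_i=(\hat g^0(C_i),\hat g^1(C_i))$ and $X_i=(X_i^0,X_i^1)$.

Let $f_{\min}>0$ be a lower bound for $f^1$. Choose a smooth $\iota:\mathbb R\to\mathbb R$ with $\iota(s)=1/s$ for $s\ge f_{\min}$. For a pair $z=(z^0,z^1)$ of functions on $\{0,1\}^d$, define
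$$Q_i(z)=\int\hat\eta(\cdot,C_i)\,z^0_Uz^1_{U^c}\,d\mu,\qquad\alpha(z)=z^0_Uz^1_{U^c}\,\iota(z^1).$$
With $\tilde\alpha_i=\alpha(\hat g_i)+\nabla\alpha(\hat g_i)(X_i-\hat g_i)$ and sums over the second group, set
$$\hat\theta^{\rm bin}=\frac1n\sum_i\{Q_i(\hat g_i)+\nabla Q_i(\hat g_i)(X_i-\hat g_i)\}+\frac1n\sum_{i\ne i'}\Gamma_{ii'}\frac{A_i}{\pi_1}\{Y_i-\hat\eta(M_i,C_i)\}\,\tilde\alpha_{i'}(M_i).\tag{2}$$

**Proposition 1.** *Suppose that all mediators are binary, the copulas are covariate-free but otherwise arbitrary, $f^1\ge f_{\min}$, and $|\hat\eta|\le1$. If the first two bounds in Assumption 3 hold, then $E|\hat\theta^{\rm bin}-\theta|\lesssim\rho$, with a constant depending only on $d,\pi_1,f_{\min}$.*

Taking $\hat\eta=0$ gives the rate $I^{-1/2}+\varepsilon_F$ with neither an outcome model nor a copula model.

### 4.3 Continuous and mixed mediators

Let $W_i$ be $M_i$ with each continuous coordinate replaced by its fitted rank $\hat F_t^{A_i}(M_{it}\mid C_i)$. In this subsection, let $X_i^a$ be the point mass at $W_i$ multiplied by $1\{A_i=a\}/\pi_a$.

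Let $h_i(w,w')$ be the function of Assumption 2 at $C_i$, evaluated at $(w_U,w'_{U^c})$. Extend $h_i$ by integration to a bilinear form on signed measures. Using all $n=I$ clusters, set
$$\hat\theta^{\rm rank}=\frac1I\sum_i\frac{A_i}{\pi_1}\frac{\hat q}{\hat f^1}(M_i\mid C_i)\{Y_i-\hat\eta(M_i,C_i)\}-\frac1I\sum_ih_i\big((X^0-HX^0)_i,(X^1-HX^1)_i\big).\tag{3}$$
The second term replaces integration against the working copula by a weighted pairing of observed rank vectors from the two arms.

**Proposition 2.** *Under Assumptions 1–4,*
$$E|\hat\theta^{\rm rank}-\theta|\lesssim\rho+\varepsilon_c\varepsilon_\eta+\varepsilon_c^2\varepsilon_F^\beta.$$
*The last term can be omitted if $\beta\ge1$ and $U$ is not two-sided.*

## 5 Conclusion

Under our assumptions, the marginal regressions are the one working model that no estimator can do without. A covariate-free copula need not be modeled when the mediators are binary. With a continuous mediator, correct marginals, and a Lipschitz outcome fit, the copula model and the outcome model protect each other, and one of them must be correct.

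The results concern rates on the difference scale at fixed $N$ and $K$. The constants may grow exponentially or faster in $NK$, and we have not studied finite-sample performance or confidence intervals. Outside Proposition 1, we exclude unbounded copula densities, such as correlated Gaussian ones. The lower bound $\rho$ already holds at the independence copula. The bounds involving $\varepsilon_c$ use oscillating copulas and outcome regressions, so they need not persist if ellipticity or a prescribed outcome summary is known to be correct. The exact rate in Theorem 1(iii) for $\beta<1$ remains open.

---

# SUPPLEMENTARY MATERIAL

## S1 Summary

Section S2 proves the lower bounds in Theorems 1 and 2 one term at a time, which suffices because a sum of boundedly many terms is comparable to its largest term. Section S3 proves Lemmas 1 and 2. Section S4 proves the upper bound in Theorem 2 and Propositions 1 and 2. The propositions give the upper bounds in Theorem 1, since Assumption 1 implies $f^1\ge L^{-d-1}$.

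## S2 Proofs of the lower bounds

### S2.1 Preliminaries

Unless stated otherwise, $C$ is a cluster-level covariate that is uniform on $[0,1]$. We always take $\hat c^a=1$. The outcome $Y\in\{\pm1\}^N$ has density $1+A\sum_jy_j\eta_j(M,C)$ relative to the uniform law, which is valid when $|\eta_j|\le1/N$. The constant $\gamma\in(0,1/(2N)]$ is small enough for the fits below to satisfy Assumption 2.

All laws constructed below are exchangeable across individuals. They are also compatible with the causal assumptions of TCL: draw $M(0)$, $M(1)$, and the outcome noise independently given $C$.

Suppose that two priors $\Pi_\pm$ on the model induce laws of the whole sample within total variation distance $\delta$. Then the minimax risk is at least
$$\tfrac12|E_{\Pi_+}\psi-E_{\Pi_-}\psi|-2^K\delta.\tag{4}$$
Indeed, $|\psi|\le2^K$, so we may truncate $\hat\psi$ to that range. Its means under the two mixtures then differ by at most $2^{K+1}\delta$. Each is within the worst-case risk of the corresponding prior mean of $\psi$.

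**Lemma 3.** *For $\xi=(\xi_0,\xi_1)\in\{\pm1\}^2$, let $P_\xi$ be a law of $(A,M,Y)$ whose arm $a$ depends only on $\xi_a$. Suppose that the model contains the law with conditionals $P_{\xi(C)}$ for every step function $\xi(\cdot)$. Then the minimax risk is at least $|E_\xi\{\xi_0\xi_1\psi(P_\xi)\}|$, where $\xi$ is uniform.*

*Proof.* Divide $[0,1]$ into $n$ equal intervals. Independently on each, draw $\xi_0$ uniformly and set $\xi_1=\pm\xi_0$ under $\Pi_\pm$. If the $C_i$ fall in distinct intervals, each cluster involves a single fresh uniform sign, so the two mixtures agree. Hence $\delta\le I^2/n$. The prior means differ by $2E_\xi\{\xi_0\xi_1\psi(P_\xi)\}$. Apply (4) and let $n\to\infty$. ∎

### S2.2 The term $\rho$

Take $\hat f_t^1=1$ and $\hat f_t^0(m)=1+(2m-1)/4$, and define
$$\phi_j(m)=\gamma\Big(m_{k,j}+\frac1{N-1}\sum_{j'\ne j}m_{k,j'}-1\Big)\prod_{l\ne k}m_{l,j}.$$
Suppose that all coordinates are independent, mediator $l$ has mean $b_l^a$ in arm $a$, and $\eta_j=y\phi_j$. Direct summation gives
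$$\mathrm{SIME}_{\mathcal J}(k)=\mathrm{IIME}_{\mathcal J}(k)=\tfrac12\mathrm{INT}_{\mathcal J}=\gamma y\prod_{l\notin\mathcal J}b_l^1\prod_{l\in\mathcal J}(b_l^1-b_l^0).\tag{5}$$
At the fitted marginals and $y=1$, every factor is a nonzero constant. Let $\psi_0\ne0$ be the corresponding value of $\psi$.

Take $\hat\eta_j=\phi_j$ and $c^a=1$. Add $\xi_0\varepsilon_F(2m-1)/4$ to the control marginals of mediator $k$. In the treated arm, make one of two changes:

- Add $\xi_1\varepsilon_F(2m-1)/4$ to the marginals of one mediator $l\ne k$, and keep $y=1$.
- Keep the marginals, and set $y=1+\xi_1\varepsilon_\eta$.

The two signs enter different affine factors of (5). Lemma 3 therefore gives $\mathcal R\gtrsim\varepsilon_F^2$ and $\mathcal R\gtrsim\varepsilon_F\varepsilon_\eta$, respectively.

Finally, let all fits be exact, with $\eta_j=\hat\eta_j=C\phi_j$. Give $C$ either the uniform density or the density $1+I^{-1/2}(2C-1)$. The $\chi^2$ divergence between the sample laws is at most $e^{1/3}-1$, and the values of $\psi$ differ by $|\psi_0|I^{-1/2}/6$. Le Cam's two-point bound gives $\mathcal R\gtrsim I^{-1/2}$.

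### S2.3 The term $\varepsilon_c\varepsilon_\eta$

Suppose that some mediator is continuous. Let the true and fitted marginals both equal the fitted marginals of Section S2.2, and take $\hat\eta_j=0$. For an integer $n$, define
$$\ell(u)=\sum_{t\text{ continuous}}\lceil nu_t\rceil,\qquad r(u)=\prod_{t\text{ continuous}}\operatorname{sign}\sin(2\pi nu_t)\prod_{t\text{ binary}}\operatorname{sign}(u_t-\tfrac12).$$
Draw independent uniform signs $\lambda_\ell$, and put $\chi(u)=\lambda_{\ell(u)}r(u)$. With $\epsilon=\varepsilon_c/2$ and $\sigma=\pm1$, define the prior $\Pi_\sigma$ by
$$c^0=c^1=1+\epsilon\chi,\qquad\eta_j=\sigma\varepsilon_\eta\phi_j\frac{\chi}{1+\epsilon\chi}=\sigma\varepsilon_\eta\phi_j\frac{\chi-\epsilon}{1-\epsilon^2}.$$
The function $\chi$ integrates to zero in each variable. Hence $c^a$ is a copula density whose proper margins are all uniform, and Assumptions 1–4 hold.

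*The mixtures are close.* In the treated arm, $f^1=1+\epsilon\chi$, so $(M,Y)$ has density
$$1+\lambda_{\ell(m)}r(m)\Big\{\epsilon+\sigma\varepsilon_\eta\sum_jy_j\phi_j(m)\Big\}.$$
In the control arm, its density is $\hat f^0(m)\{1+\epsilon\lambda_{\ell'(m)}r'(m)\}$. Here $\ell'(m)=\ell(F^0(m))$, and the function $r'$ is bounded by one and does not involve $\lambda$.

Relative to the fitted law, each cluster's likelihood ratio thus has the form $1+\lambda_{\rm label}\times(\text{a factor free of }\lambda)$. When the $I$ labels are distinct, the product of these ratios has prior mean one. Under the fitted law, a label takes any given value with probability at most $1/n$. Both mixtures are therefore within $I^2/n$ of the fitted sample law.

*The prior means are separated.* Put $\vartheta=\epsilon\varepsilon_\eta/(1-\epsilon^2)$. We claim that, for every $U$,
$$E_\lambda\theta_j(U)\longrightarrow-\sigma\vartheta\int\phi_j\hat q_U\,d\mu\qquad(n\to\infty).$$

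- If $U\ne\emptyset,\mathcal T$, this is an equality, since $q_U=\hat q_U$ and $E_\lambda\eta_j=-\sigma\vartheta\phi_j$.
- If $U=\emptyset$, both sides vanish, since $\eta_jf^1=\sigma\varepsilon_\eta\phi_j\chi$ and $\int\phi_j\,d\mu=0$.
- If $U=\mathcal T$, the extra term involving $\lambda_{\ell'(m)}$ has mean zero unless $\ell'(m)=\ell(m)$. Since $F_t^0(x)=x-x(1-x)/4<x$ on $(0,1)$, that event has measure tending to zero.

Thus $E_{\Pi_\sigma}\psi\to-\sigma\vartheta\psi_0$, and (4) gives $\mathcal R\gtrsim\varepsilon_c\varepsilon_\eta$.

### S2.4 The term $\varepsilon_c^2\varepsilon_F^\beta$

Let $\psi$ be two-sided and $\varepsilon_F>0$. By symmetry across individuals, we can choose two-sided cuts $U_j^*$ with a common nonzero weight $w_j(U_j^*)$. They are either $U(S)$ for all $j$ or $U_j(S)$ for all $j$, with $S$ fixed. Choose a continuous mediator $l_0$ that meets $U_j^*$ and a continuous mediator $l_1$ that meets its complement. These may coincide.

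Let $\mathcal V$ be the set of all $U_j^*$ and their complements. For $V\in\mathcal V$, let $x_V(u)$ be the sum of the continuous coordinates in $V$. Let $r_V(u)$ be the product of $\operatorname{sign}(u_t-\frac12)$ over its binary coordinates. Put $n=4\lceil1/\varepsilon_F\rceil$ and $\epsilon=\varepsilon_c/(4N)$, and use the fixed copula density
$$c^0(u)=c^1(u)=1+\epsilon\sum_{V\in\mathcal V}r_V(u)\cos\{2\pi nx_V(u)\}.$$
Each summand integrates to zero in each coordinate of $V$, and $|V|\ge2$. So this is a copula density, and its margin on $U$ retains exactly the terms with $V\subseteq U$.

Take all fitted marginals uniform. Let the true marginals be uniform too, except that in arm $a$ the coordinates of mediator $l_a$ have distribution function
$$m+\xi_a\frac{\min(1,\,4m,\,4-4m)}{2\pi nN}.$$
Their densities differ from one by at most $1/n\le\varepsilon_F/4$.

Let $n_a(V)$ count the coordinates of mediator $l_a$ in $V$, and put $s_V=r_V\sin(2\pi nx_V)$. Where all continuous coordinates lie in $[1/4,3/4]$, the marginal perturbation only shifts the phase of term $V$ by $\xi_an_a(V)/N$. On that region,
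$$E_\xi(\xi_af_U^a)=-\epsilon\sum_{V\in\mathcal V,\,V\subseteq U}\sin\{n_a(V)/N\}\,s_V.$$
Consequently, $E_\xi(\xi_0\xi_1q_U)$ is a sum over pairs $V\subseteq U$ and $V'\subseteq U^c$ from $\mathcal V$.

We show that only one cut contributes. Any two of the $U_j^*$ intersect, since $N\ge3$. Any two of their complements intersect, since they share all coordinates of some mediator. Disjoint members of $\mathcal V$ must therefore be complementary, which forces $U=V\in\mathcal V$.

- If $U_j^*=U(S)$, the cut $U(S)^c$ contributes zero, because $n_0(U(S)^c)=0$.
- If $U_j^*=U_j(S)$, then $w_j(U_{j'}^*)=0$ for $j'\ne j$. Each complement also has weight zero. It contains exactly one coordinate of mediator $k$, whereas a weighted cut contains $0$, $N-1$, or $N$.

On the region above, we obtain
$$\sum_Uw_j(U)E_\xi(\xi_0\xi_1q_U)=\omega\,\epsilon^2\,s_{U_j^*}s_{(U_j^*)^c},\qquad|\omega|\ge\sin^2(1/N),$$
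where $\omega$ does not depend on $j$.

Fix a smooth $B\ge0$ of the continuous coordinates that is supported on their cube with side $[1/4,3/4]$ and equals one on the cube with side $[3/8,5/8]$. Set
$$\eta_j=\hat\eta_j=\gamma n^{-\beta}B\,s_{U_j^*}s_{(U_j^*)^c}.$$
Its derivatives of order $r\le2$ are $O(\gamma n^{r-\beta})$, so Assumption 2 holds. The inner cube contains a whole number of periods, so $\int Bs_{U_j^*}^2s_{(U_j^*)^c}^2\,d\mu\ge4^{-d-1}$.

Letting $\xi$ vary with $C$ changes only the marginals, so Assumption 4 is preserved. Lemma 3 gives $\mathcal R\gtrsim\epsilon^2n^{-\beta}\asymp\varepsilon_c^2\varepsilon_F^\beta$. This completes the lower bounds in Theorem 1. ∎

### S2.5 Covariate-dependent copulas

We have $\mathcal R^{\rm dep}\ge\mathcal R\gtrsim\rho$. For the other two terms, take all true and fitted marginals uniform. Put $\sigma_V(u)=\prod_{t\in V}\operatorname{sign}(u_t-\frac12)$, and consider
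$$c^a=1+\xi_a\frac{\varepsilon_c}{2N}\sum_j\sigma_{V_j^a}.\tag{6}$$

For $\varepsilon_c^2$, let $V_j^0=U_j(\emptyset)$ if $\psi$ is a SIME, and $V_j^0=U(\{k\})$ otherwise. Let $V_j^1=(V_j^0)^c$ and $\eta_j=\hat\eta_j=\gamma\prod_t(2m_t-1)$. The function $E_\xi(\xi_0\xi_1q_U)$ vanishes unless $V_{j'}^0\subseteq U\subseteq V_{j''}^0$ for some $j',j''$. Among cuts with $w_j(U)\ne0$, this leaves only $V_j^0$. There the function is a positive constant times $\varepsilon_c^2\sigma_{\mathcal T}$. Since $\int\eta_j\sigma_{\mathcal T}\,d\mu>0$, Lemma 3 gives $\mathcal R^{\rm dep}\gtrsim\varepsilon_c^2$.

Fixing $\xi=(1,1)$ in this construction gives covariate-free copulas. By (1), the one-step estimator then has bias $-E_\xi\{\xi_0\xi_1\psi(P_\xi)\}$, which proves the first claim of Remark 1.

For $\varepsilon_c\varepsilon_\eta$, let $V_j^0$ be the largest cut with $w_j(U)\ne0$. Use (6) in the control arm, and take $c^1=1$, $\hat\eta_j=0$, and $\eta_j=\xi_1\gamma\varepsilon_\eta\sigma_{V_j^0}$. The $\sigma_V$ are orthonormal, so $E_\xi\{\xi_0\xi_1\theta_j(U)\}$ vanishes unless $U\supseteq V_j^0$. At $U=V_j^0$, it is a positive constant times $\varepsilon_c\varepsilon_\eta$. Lemma 3 completes the proof. ∎

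## S3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) The derivative $\partial_Vc[p](b)$ is $\pm2^d$ times an integral of $c(p_V,\cdot)$ over a box. Its absolute value is at most $2^d$ times the $V$-margin of $c$, which is a copula density.

(b) By the chain rule, $\partial_V\Psi(g_1,\dots,g_r)$ is a finite sum. Each term is a bounded derivative of $\Psi$ times $\prod_s\partial_{V_s}g_{i_s}$, where the $V_s$ partition $V$. A product of copula densities on disjoint blocks is a copula density, and so is an average of such products.

(c) The fundamental theorem of calculus gives
$$g(x)=g(0)+\sum_{V\ne\emptyset}\int_{[0,x_V)}\partial_Vg(z_V,0)\,dz_V.$$
The binary expansion of $x_t$ splits $[0,x_t)$ into dyadic intervals, at most one of each length $2^{-l}$, $l\ge1$. Taking products splits $[0,x_V)$ into dyadic boxes, at most one for each level vector $l\in\mathbb N^V$. For a dyadic box $R\subseteq[0,1]^V$ of level $l$, put
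$$\Phi_{V,R}(x)=2^{-|l|_\infty/4}\,1\{R\text{ is used for }x\},\qquad v_{V,R}=2^{|l|_\infty/4}\int_R\partial_Vg(z_V,0)\,dz_V.$$
Add one coordinate with $\Phi_0=1$ and $v_0=g(0)$. Then $g=\langle\Phi,v\rangle$.

Because $\omega_V$ has uniform margins, $\omega_V(R)\le2^{-|l|_\infty}$. The boxes of one level have total mass one, so
$$\sum_{R\text{ of level }l}v_{V,R}^2\le\Lambda^22^{|l|_\infty/2}\sum_R\omega_V(R)^2\le\Lambda^22^{-|l|_\infty/2}.$$
Both norm bounds follow with $\kappa=1+\sum_{V\ne\emptyset}\sum_{l\in\mathbb N^V}2^{-|l|_\infty/2}<\infty$. ∎

*Proof of Lemma 2.* The inequalities pass to pointwise limits, so assume that $g$ is dominated. Let $\mathbf\Phi$ be the operator with rows $\Phi(x_i)$. Then $\mathbf g=\mathbf\Phi v$ and $G=\mathbf\Phi\mathbf\Phi^*$. For $\lambda>0$,
$$\|(G+\lambda\,\mathrm{Id})^{-1}\mathbf g\|\le\|v\|\sup_{s\ge0}\frac{\sqrt s}{s+\lambda}\le\frac{\sqrt\kappa\,\Lambda}{2\sqrt\lambda}.\tag{7}$$
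Part (a) follows from (7) with $\lambda=\sqrt n$ and from $\operatorname{tr}H\le\operatorname{tr}G/\sqrt n$.

For (b), positive definiteness gives $\Omega_{ii}\ge1/(G_{ii}+\kappa)\ge1/(2\kappa)$, and $\|\Omega\|_{\rm op}\le1/\kappa$. Hence $\|\Gamma\|_{\rm op}\le3$. Also $\|\mathbf g-\Gamma\mathbf g\|\le2\kappa\|\Omega\mathbf g\|\le\kappa\Lambda$ by (7). ∎

## S4 Proofs of the upper bounds

We use two standard facts. First, a matrix has the same operator norm on sequences of Hilbert-space elements as on scalar sequences. Second, suppose that $\sum_{i\ne i'}a_{ii'}Z_{ii'}$ has uniformly bounded terms $Z_{ii'}$, each a function of independent observations $i,i'$ that is centered in either argument. Its second moment is $O(\sum a_{ii'}^2)$, because terms with different unordered pairs are orthogonal. We call such a sum *degenerate*.

### S4.1 Proof of Proposition 1

*The preliminary fit.* Every copula distribution function is 1-Lipschitz in the $\ell^1$ norm. It is therefore uniformly within $d/\sqrt n$ of its Bernstein polynomial of order $n$, which is itself a copula. The mass of a box is a signed sum of at most $2^d$ values of the distribution function. Hence there are Bernstein copula densities $\bar c^a$ such that $g^a=\bar c^a[\hat p^a(C)]$ satisfies
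$$\|g^a-f^a\|_2\lesssim\varepsilon_F+n^{-1/2}.\tag{8}$$

Up to a term free of $c$, the least-squares loss of cluster $i$ is $\int\{c[\hat p^a]^2-2c[\hat p^a]X_i^a\}\,d\mu$. Its expectation is $\|c[\hat p^a]-f^a\|_2^2$ plus a constant. By Lemma 1, this loss is a linear functional of the bounded Hilbert-valued vector $(\Phi(x_i),(X_i^a(m)\Phi(x_i))_m)$, with norm bounded uniformly in $c$ and $n$. The expected supremum deviation of the average loss from its mean is therefore $O(n^{-1/2})$. With (8), this gives
$$E\|\hat g^a-f^a\|_2^2\lesssim\varepsilon_F^2+n^{-1/2}.\tag{9}$$

Now condition on the first group and on the covariates of the second group. A subscript $i$ denotes evaluation at $C_i$. For a sequence of finite-dimensional vectors, write $|z|_n^2=n^{-1}\sum_i|z_i|^2$.

*The first sum in (2).* Its variance is $O(1/n)$. By Taylor's theorem, its mean is $n^{-1}\sum_iQ_i(f_i)+O(|\hat g-f|_n^2)$.

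*The second sum in (2).* Put $\zeta_i=X_i^1\{Y_i-\hat\eta(M_i,C_i)\}$. The sum equals $n^{-1}\sum_{i\ne i'}\Gamma_{ii'}\langle\zeta_i,\tilde\alpha_{i'}\rangle_\mu$. The conditional means of its factors are
$$\bar\zeta_i=f_i^1(\eta_i-\hat\eta_i),\qquad\bar\alpha_i=\alpha(\hat g_i)+\nabla\alpha(\hat g_i)(f_i-\hat g_i).$$
Since $\Gamma$ has zero diagonal, its mean is $n^{-1}\sum_i\langle\bar\zeta_i,(\Gamma\bar\alpha)_i\rangle_\mu$.

We use two approximations of $\bar\alpha_i$. Taylor's theorem gives $\bar\alpha_i=\alpha(f_i)+O(|\hat g_i-f_i|^2)$. Also,
$$\bar\alpha_i=a(x_i)+O(|f_i-g_i|),\qquad a=\alpha(\hat g)+\nabla\alpha(\hat g)(g-\hat g).$$
By Lemma 1(a,b), each component of $a$ is $O(1)$-dominated as a function of the fitted probabilities. Lemma 2(b) then gives $|\Gamma\bar\alpha-\bar\alpha|_n\lesssim n^{-1/2}+|f-g|_n$. The mean of the second sum is thus
$$\frac1n\sum_i\langle\bar\zeta_i,\alpha(f_i)\rangle_\mu+O\Big\{|\hat g-f|_n^2+|\eta-\hat\eta|_n\big(n^{-1/2}+|f-g|_n\big)\Big\}.$$

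Centering both factors splits its fluctuation into two linear sums and one degenerate sum. Their variances are at most a constant times $n^{-2}\|\Gamma\bar\alpha\|^2$, $n^{-2}\|\Gamma^\top\bar\zeta\|^2$, and $n^{-2}\|\Gamma\|_F^2$. Each is $O(1/n)$, because $\|\Gamma\|_{\rm op}\le3$.

Finally, $Q_i(f_i)+\langle\bar\zeta_i,\alpha(f_i)\rangle_\mu=\int\eta_iq_i\,d\mu$. These variables are independent and bounded, with mean $\theta$. Taking expectations and using (8), (9), and Cauchy–Schwarz proves the proposition. ∎

### S4.2 A decomposition on the rank scale, and the upper bound in Theorem 2

Fix an arm and a covariate value, and suppress both. Let $\nu$ be the density of the fitted rank vector $W$. Write $\|\cdot\|$ for the $L^2$ norm at this covariate value, and put $e^2=\sum_t\|f_t-\hat f_t\|^2$ and $\delta=c-\hat c$. Define the dual Sobolev norm
$$\|z\|_-=\sup\Big\{\int z\varphi\,d\mu:\ \|\varphi\|^2+\|\nabla\varphi\|^2\le1\Big\},$$
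where $\varphi$ is smooth in the continuous coordinates and $\nabla$ acts on them. This is a Hilbert norm.

**Lemma 4.** *Under Assumption 1, $\nu$ is bounded and $\nu=c[\hat p]+\Delta_1+\Delta_2$, where*
$$\|\Delta_1\|\lesssim e,\qquad\|\Delta_2\|\lesssim\|\delta\|,\qquad\|\Delta_2\|_-\lesssim e\|\delta\|.$$
*The margin of $\Delta_2$ on $V$ vanishes if $V$ has no continuous coordinate or $|V|=1$.*

*Proof.* Let $T$ apply $T_t=F_t\circ\hat F_t^{-1}$ to each continuous coordinate, and define $T^*z(u,b)=z(Tu,b)\prod_tT_t'(u_t)$. Then $\nu=T^*c[p]$. Moreover,
$$L^{-2}\le T_t'\le L^2,\qquad\|T_t'-1\|\lesssim e,\qquad\sup_u|T_t(u)-u|\le e,\qquad|p_t-\hat p_t|\le e.$$
In particular, $\nu$ is bounded and $T^*$ is bounded on $L^2$. The decomposition holds with
$$\Delta_1=T^*(c[p]-c[\hat p])+(T^*-\mathrm{id})\hat c[\hat p],\qquad\Delta_2=(T^*-\mathrm{id})\delta[\hat p].$$
The bound on $\Delta_1$ follows because $c$ is bounded and $\hat c$ is bounded and Lipschitz. The first bound on $\Delta_2$ follows from $\|\delta[\hat p]\|\lesssim\|\delta\|$.

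For the second bound, a change of variables gives
$$\int\Delta_2\varphi\,d\mu=\int\delta[\hat p]\,(\varphi\circ T^{-1}-\varphi)\,d\mu.$$
The maps $u\mapsto u+s(T^{-1}u-u)$, $s\in[0,1]$, are bijections of the cube with Jacobian at least $L^{-2d}$. Integrating $\nabla\varphi$ along them gives $\|\varphi\circ T^{-1}-\varphi\|\lesssim e\|\nabla\varphi\|$, as required.

The operator $T^*$ preserves integrals over $u$, so the binary margins of $\Delta_2$ vanish. It also commutes with taking margins. The margin of $\delta[\hat p]$ on a single continuous coordinate is zero, because both $c$ and $\hat c$ have uniform margins. ∎

Under the fitted law, $W$ has density $\hat c[\hat p]$. Lemma 4 gives $\|\nu-\hat c[\hat p]\|\lesssim e+\|\delta\|$. Changing variables back and integrating over $C$ yields
$$\|f^a-\hat f^a\|_2\lesssim\varepsilon_F+\varepsilon_c.\tag{10}$$
This does not use Assumption 4. By (1) and (10), the one-step estimator has risk
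$$O\{I^{-1/2}+(\varepsilon_\eta+\varepsilon_F+\varepsilon_c)(\varepsilon_F+\varepsilon_c)\},$$
which is the upper bound in Theorem 2. ∎

### S4.3 Proof of Proposition 2

The first sum in (3) is an average of bounded independent terms. By (10), it estimates $E\int(\eta-\hat\eta)q\,d\mu$ with mean absolute error $O\{I^{-1/2}+\varepsilon_\eta(\varepsilon_F+\varepsilon_c)\}$. It remains to show that the second term, with its minus sign, estimates $E\int\hat\eta q\,d\mu=E\,h_i(\nu_i^0,\nu_i^1)$.

Condition on all covariates, and write $\Xi_i^a=X_i^a-\nu_i^a$ and $r^a=(\mathrm{Id}-H)\nu^a$. The pairs $(\Xi_i^0,\Xi_i^1)$ are independent, centered, and bounded in total variation. We have
$$X^a-HX^a=r^a+(\mathrm{Id}-H)\Xi^a.$$

*Terms linear in $\Xi$.* Let $\varphi_i(w)=\int h_i(w,w')r_i^1(w')\,d\mu(w')$. Then
$$\sum_ih_i\big(((\mathrm{Id}-H)\Xi^0)_i,r_i^1\big)=\sum_i\int((\mathrm{Id}-H)\varphi)_i\,d\Xi_i^0.$$
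Since the $\nu_i^a$ are bounded, its variance is at most a constant times $\sum_i\|\varphi_i\|^2\le\sum_i\|r_i^1\|^2\lesssim I$. The other linear term is treated in the same way.

*Terms quadratic in $\Xi$.* There are three kinds.

- A cluster belongs to only one arm, so $h_i(X_i^0,X_i^1)=0$. The independent bounded variables $h_i(\Xi_i^0,\Xi_i^1)$ therefore have means $-h_i(\nu_i^0,\nu_i^1)$. These terms supply the target.
- The sum $\sum_{i,i'}H_{ii'}h_i(\Xi_i^0,\Xi_{i'}^1)$ has a diagonal part of size $O(\operatorname{tr}H)$ and a degenerate part with $L^2$ norm $O(\|H\|_F)$. The same holds with the arms exchanged.
- For each $i$, the diagonal and degenerate parts of $h_i((H\Xi^0)_i,(H\Xi^1)_i)$ both have $L^2$ norm $O(\sum_{i'}H_{ii'}^2)$. Summing over $i$ gives $O(\|H\|_F^2)$.

By Lemma 2(a), all errors so far are $O(I^{-1/2})$ after division by $I$. Only $I^{-1}\sum_ih_i(r_i^0,r_i^1)$ remains.

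*The remaining term.* Using Lemma 4, write $r^a=y^a+z^a$, where
$$y^a=(\mathrm{Id}-H)(c^a[\hat p^a]+\Delta_1^a),\qquad z^a=(\mathrm{Id}-H)\Delta_2^a.$$
For fixed $(u,b)$, the function $p\mapsto c^a[p](u,b)$ is a uniform limit of $2^dL$-dominated functions, obtained by mollifying the bounded function $c^a(u,\cdot)$. By Assumption 4, it is the same function in every cluster. Apply Lemma 2(a) and integrate over $(u,b)$. With $s^2=I^{-1/2}+\varepsilon_F^2$, Lemma 4 then gives
$$E\frac1I\sum_i\|y_i^a\|^2\lesssim s^2,\qquad E\frac1I\sum_i\|z_i^a\|^2\lesssim\varepsilon_c^2,\qquad E\frac1I\sum_i\|z_i^a\|_-^2\lesssim\varepsilon_c^2\varepsilon_F^2.\tag{11}$$
Since $|h_i|\le1$, the $(y^0,y^1)$ contribution is $O(s^2)$. If $\varepsilon_F=0$, then $z^a=0$ and the proof is complete.

Otherwise, extend $h_i$ beyond the cube with comparable Hölder norm, and mollify it with a symmetric kernel at scale $\varepsilon_F$. This gives a bounded $\tilde h_i$ with
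$$|h_i-\tilde h_i|\lesssim\varepsilon_F^\beta,\qquad|\nabla\tilde h_i|\lesssim1+\varepsilon_F^{\beta-1},\qquad|\nabla^2\tilde h_i|\lesssim\varepsilon_F^{\beta-2}.$$
Applying the definition of $\|\cdot\|_-$ in one or both arguments yields
$$|h_i(y_i^0,z_i^1)|\lesssim\|y_i^0\|\big\{\varepsilon_F^\beta\|z_i^1\|+(1+\varepsilon_F^{\beta-1})\|z_i^1\|_-\big\},$$
$$|h_i(z_i^0,z_i^1)|\lesssim\varepsilon_F^\beta\|z_i^0\|\|z_i^1\|+\varepsilon_F^{\beta-2}\|z_i^0\|_-\|z_i^1\|_-.$$
By (11) and Cauchy–Schwarz, the $(z^0,z^1)$ contribution is $O(\varepsilon_c^2\varepsilon_F^\beta)$. Each of the two mixed contributions is at most a constant times
$$s\,\varepsilon_c(\varepsilon_F^\beta+\varepsilon_F)\le2s\,\varepsilon_c\varepsilon_F^{\beta/2}\le s^2+\varepsilon_c^2\varepsilon_F^\beta.$$
As $s^2\le\rho$, this proves the first claim.

If $U$ is not two-sided, Lemma 4 shows that the $U$-margin of $z_i^0$ or the $U^c$-margin of $z_i^1$ vanishes. Hence $h_i(z_i^0,z_i^1)=0$. If also $\beta\ge1$, the mixed contributions are $O(s\varepsilon_F)=O(s^2)$, which proves the second claim. ∎
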